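\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\Leb}{Leb}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\set}[1]{\mathbf{#1}}

\title{Densities of Regularized Gaussian Distributions\\ by Translation Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse random vectors can be generated by applying a proximal operator to a Gaussian vector. For a convex piecewise linear regularization function $f$, Everink, Dong and Andersen showed that the result, conditioned on any cell of the polyhedral partition of $f$, has a density proportional to the Gaussian density times $\exp(-f)$. Their proof integrates the Gaussian over subdifferentials. We give a proof that avoids this integration. Translating the Gaussian vector along a cell translates its proximal point by the same amount, and multiplies the Gaussian density and the claimed density by the same factor. The theorem then follows from the uniqueness of Lebesgue measure. We also verify that every cell has positive probability. The translation argument needs no rank condition, so it gives the densities for well-posed underdetermined linear inverse problems as well.
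\end{abstract}

\section{Introduction}

Suppose that a signal in $\reals^n$ is observed through a matrix $A\in\reals^{m\times n}$, and that the data $b\in\reals^m$ contain Gaussian noise with covariance $\lambda^{-1}I$. Sparse estimates of the signal are often computed as
\begin{equation}\label{eq:ls}
  \argmin_{z\in\reals^n}\Big\{\frac{\lambda}{2}\|Az-b\|_2^2+f(z)\Big\},
\end{equation}
where $f$ is convex and piecewise linear, e.g., an $l_1$-norm, anisotropic total variation or a polyhedral constraint. Such an estimate is a mode of the posterior density
\begin{equation}\label{eq:posterior}
  \pi(z\,|\,b)\,\propto\,\exp\Big(-\frac{\lambda}{2}\|Az-b\|_2^2-f(z)\Big).
\end{equation}
Samples from a density on $\reals^n$ almost surely miss the subspaces that represent sparsity. To obtain sparse samples, one can instead solve \eqref{eq:ls} with $b$ replaced by $\hat b\sim\mathcal N(b,\lambda^{-1}I)$.

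The main theorem of Everink, Dong and Andersen \cite[Theorem 2.10]{EDA23} relates these two distributions when $A$ has rank $n$. The function $f$ divides its domain into cells of various dimensions, and conditioned on any one cell, the randomized solution has a density on that cell given by the expression in \eqref{eq:posterior}. Their implicit prior and their Gibbs sampler both rest on this result.

The proof in \cite{EDA23} extends the one for polyhedral constraints in \cite[Theorem 2.6]{EDA22}. It computes the subdifferential on a cell as a normal cone plus a convex hull, and shows that a translate of this set is orthogonal to the cell. It then splits the Gaussian integral into an integral over the cell and one over the subdifferential, factors the inner integral in local coordinates, and completes a square. The splitting relies on the two sets having complementary dimensions. This fact is recorded in \cite[Lemma 2.2]{EDA24}, where the orthogonality also receives a short proof from the Fenchel--Young equality. Related densities have been found by parameterizing the data through the solution and a subgradient, see \cite{Zhou14,ES20} for the lasso and \cite{THPMBT16} for other penalties, and by the coarea formula \cite{XZHD21}. In each of these approaches, the density of the solution is an integral over a fiber of the solution map.

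Here we prove the theorem by comparing a subset of a cell with its translates. This removes the formula for the subdifferential, the orthogonality lemma, the local coordinates, the dimension count and the integral over the fibers. What remains is one identity for a ratio of Gaussian densities, \eqref{eq:ratio} below, and the fact that a translation invariant measure is a multiple of Lebesgue measure. The ingredients are classical. The identity is a difference form of Moreau's decomposition \cite{Moreau65}, and it uses the same equality of subgradient inequalities as \cite[Lemma 2.2]{EDA24}. The fact about Lebesgue measure has the usual one-line proof of uniqueness of Haar measure, which we include. Our contribution is the observation that these two suffice, which we have not seen in earlier work.

Section \ref{sec:regularized} contains the statement and proof of the theorem. Section \ref{sec:inverse} applies the same argument to \eqref{eq:ls} without a rank condition on $A$. Appendix \ref{sec:appendix} supplies two standard lemmas. No result of \cite{EDA22,EDA23,EDA24} is used in the proofs.

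\section{Regularized Gaussian Distributions}\label{sec:regularized}

Subsection \ref{subsec:general} finds the density on a set of constant subdifferential, for an arbitrary convex regularization function. Subsection \ref{subsec:sparsity} deduces the theorem for piecewise linear functions.

\subsection{General theory}\label{subsec:general}

We adopt the setting of \cite{EDA23} and write $\|x\|_{\Sigma^{-1}}^2=x^T\Sigma^{-1}x$.

\begin{assumption}\label{as:gaussian}
The matrix $\Sigma\in\reals^{n\times n}$ is symmetric positive definite, $\mu\in\reals^n$, and $x^\star\sim\mathcal N(\mu,\Sigma)$ has density $\varphi$. The function $f:\reals^n\to\reals\cup\{\infty\}$ is proper, lower semi-continuous and convex.
\end{assumption}

\begin{definition}
The regularized Gaussian is the random vector $z^\star=p(x^\star)$, where
\[
  p(x)=\prox_f^{\Sigma^{-1}}(x)=\argmin_{z\in\reals^n}\Big\{\frac12\|z-x\|_{\Sigma^{-1}}^2+f(z)\Big\}.
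\]
\end{definition}

Recall that $v\in\partial f(z)$ means $f(z+u)\ge f(z)+v^Tu$ for all $u$, and that by convexity it is enough to check this for small $u$. The map $p$ is continuous and is characterized by the optimality condition \cite{Moreau65}
\begin{equation}\label{eq:opt}
  p(x)=z\quad\Longleftrightarrow\quad x\in z+\Sigma\,\partial f(z).
\end{equation}
Integrals and densities on a convex set refer to the Lebesgue measure $\Leb$ on its affine hull, which is the unit mass if the set is a point. The candidate density is
\[
  q(z)=\exp\Big(-\frac12\|z-\mu\|_{\Sigma^{-1}}^2-f(z)\Big).
\]

\begin{proposition}\label{prop:density}
Under Assumption \ref{as:gaussian}, let $\set F\subseteq\dom(f)$ be a nonempty convex Borel set on which $\partial f$ equals a fixed set $\set D$. Then there is a constant $\kappa\in[0,\infty)$ such that
\[
  \prob(z^\star\in\set E)=\kappa\int_{\set E}q(z)\,\mathrm dz
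  \qquad\text{for all Borel sets }\set E\subseteq\set F.
\]
\end{proposition}

\begin{proof}
Let $z,z+h\in\set F$. By \eqref{eq:opt},
\begin{equation}\label{eq:shift}
  p(x)=z\quad\Longleftrightarrow\quad p(x+h)=z+h,
\end{equation}
since both sides say that $x=z+\Sigma v$ for some $v\in\set D$. For such $x$ and $v$, the subgradient inequalities at $z$ and at $z+h$ give $v^Th=f(z+h)-f(z)$, and hence
\begin{equation}\label{eq:ratio}
  \frac{\varphi(x+h)}{\varphi(x)}
  =\frac{\varphi(z+h)}{\varphi(z)}\,e^{-v^Th}
  =\frac{q(z+h)}{q(z)}.
\end{equation}
Now divide the distribution of $z^\star$ on $\set F$ by $q$, i.e., consider the measure
\[
  \nu(\set E)=\int_{p^{-1}(\set E)}\frac{\varphi(x)}{q(p(x))}\,\mathrm dx,
  \qquad \set E\subseteq\set F,
\]
which is $\sigma$-finite because $q>0$ on $\set F$. Suppose that $\set E$ and $\set E+h$ lie in $\set F$. The translation $x\mapsto x+h$ maps $p^{-1}(\set E)$ onto $p^{-1}(\set E+h)$ by \eqref{eq:shift}, and it preserves the integrand by \eqref{eq:ratio}. Thus $\nu(\set E+h)=\nu(\set E)$. By the uniqueness of Lebesgue measure (Lemma \ref{lem:lebesgue}), $\nu=\kappa\Leb$ on $\set F$, which is the claim.
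\end{proof}

For example, take $\Sigma=I$ and $f(z)=|z_1-z_2|$ on $\reals^2$. The strip $|x_1-x_2|\le2$ is mapped onto the diagonal, and \eqref{eq:shift} says that sliding a point along the strip slides its image along the diagonal. In general the constant $\kappa$ can be zero, as it is when $f(z)=\|z\|_2^2$ and $\set F$ is a point.

\subsection{Sparsity}\label{subsec:sparsity}

For the following functions, the domain is a finite union of sets to which Proposition \ref{prop:density} applies.

\begin{assumption}\label{as:polyhedral}
The function $f$ is proper and has a polyhedral epigraph. That is,
\[
  f(z)=\chi_{\set C}(z)+\max_{i\in\set I}\{a_i^Tz+\beta_i\},\qquad
  \set C=\{z\,|\,g_k^Tz\le\gamma_k\text{ for all }k\in\set K\}\neq\emptyset,
\]
where $\set I\ne\emptyset$ and $\set K$ are finite, and $\chi_{\set C}$ is $0$ on $\set C$ and $\infty$ elsewhere.
\end{assumption}

\begin{definition}\label{def:partition}
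At a point $z\in\set C$, an index $i\in\set I$ is active if $a_i^Tz+\beta_i=f(z)$, and an index $k\in\set K$ is active if $g_k^Tz=\gamma_k$. The cells of the polyhedral partition are the classes of points of $\set C$ with the same active indices.
\end{definition}

This is the partition of \cite[Definition 2.8]{EDA23}, written in terms of inequalities, see Lemma \ref{lem:partition}. The following theorem is \cite[Theorem 2.10]{EDA23}, together with the positivity that is needed to condition on a cell.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:gaussian} and \ref{as:polyhedral}, let $\set F$ be any cell of the polyhedral partition. Then $\prob(z^\star\in\set F)>0$, and conditioned on this event, $z^\star$ has the density
\[
  \pi_{\set F}(z)\,\propto\,\exp\Big(-\frac12\|z-\mu\|_{\Sigma^{-1}}^2-f(z)\Big),\qquad z\in\set F.
\]
On $\set F$, this density is proportional to that of a Gaussian with covariance $\Sigma$.
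\end{theorem}

\begin{proof}
Let $i$ and $k$ range over the indices that are active on $\set F$.

\emph{Density.} The cell is defined by linear equations and strict linear inequalities, so it is convex and Borel. For $z\in\set F$ and small $u$, the increment $f(z+u)-f(z)$ equals $\max_i a_i^Tu$ if $g_k^Tu\le0$ for all $k$, and is infinite otherwise. This expression does not involve $z$. Hence $\partial f$ is a fixed set $\set D$ on $\set F$, and $\set D$ contains every $a_i$ and every $a_i+g_k$. By Proposition \ref{prop:density}, the distribution of $z^\star$ on $\set F$ has density $\kappa q$. For fixed $v\in\set D$, equation \eqref{eq:ratio} says that $q$ is proportional on $\set F$ to $\varphi(\cdot+\Sigma v)$, the density of $\mathcal N(\mu-\Sigma v,\Sigma)$.

\emph{Positivity.} By \eqref{eq:opt}, $p^{-1}(\set F)$ is the convex set $\set F+\Sigma\set D$. If it has probability zero, then it has empty interior and therefore lies in a hyperplane. Write the normal of this hyperplane as $\Sigma^{-1}h$ with $h\ne0$. Then
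\[
  h^T\Sigma^{-1}z+h^Tv\quad\text{is constant over }z\in\set F,\ v\in\set D.
\]
Varying $v$ shows that all $a_i^Th$ are equal and all $g_k^Th$ are zero. Thus a small step from $z\in\set F$ to $z+\varepsilon h$, with $\varepsilon>0$, does not change the active indices, and $z+\varepsilon h\in\set F$. Varying $z$ now gives $\varepsilon\,h^T\Sigma^{-1}h=0$, a contradiction. Hence $\prob(z^\star\in\set F)>0$ and $\pi_{\set F}=\kappa q/\prob(z^\star\in\set F)$.
\end{proof}

\section{Application to linear inverse problems}\label{sec:inverse}

If $A$ has rank $n$, then the randomized version of \eqref{eq:ls} is a regularized Gaussian with $\Sigma^{-1}=\lambda A^TA$ and $\mu=(A^TA)^{-1}A^Tb$, and Theorem \ref{thm:main} gives the density \eqref{eq:posterior} on each cell. A randomized Gaussian prior term is included by appending its rows to $A$ and $b$. For smaller rank this reduction is unavailable, and \cite[Subsection 3.2]{EDA23} studies the support of the distribution. The translation argument also gives its densities, because it can be carried out on the data.

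\begin{proposition}
Under Assumption \ref{as:polyhedral}, let $A\in\reals^{m\times n}$ have any rank and let $\lambda>0$. Suppose that for every $y\in\reals^m$, problem \eqref{eq:ls} with data $y$ has a unique solution $s(y)$, and that $s$ is continuous. Let $\hat b\sim\mathcal N(b,\lambda^{-1}I)$. Then for every cell $\set F$ there is a constant $\kappa\in[0,\infty)$ such that
\[
  \prob\big(s(\hat b)\in\set E\big)
  =\kappa\int_{\set E}\exp\Big(-\frac\lambda2\|Az-b\|_2^2-f(z)\Big)\mathrm dz
  \qquad\text{for all Borel sets }\set E\subseteq\set F.
\]
\end{proposition}

\begin{proof}
Let $\psi$ be the density of $\hat b$, let $\tilde q(z)=\psi(Az)e^{-f(z)}$, and let $\set D$ be the subdifferential of $f$ on $\set F$. For $z,z+h\in\set F$, the conditions $s(y)=z$ and $s(y+Ah)=z+h$ both say that $v=\lambda A^T(y-Az)$ lies in $\set D$. When they hold,
\[
  \frac{\psi(y+Ah)}{\psi(y)}=\frac{\psi(Az+Ah)}{\psi(Az)}\,e^{-v^Th}=\frac{\tilde q(z+h)}{\tilde q(z)}.
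\]
The substitution $y\mapsto y+Ah$ therefore shows that the $\sigma$-finite measure
$\nu(\set E)=\int_{s^{-1}(\set E)}\psi(y)/\tilde q(s(y))\,\mathrm dy$
satisfies $\nu(\set E+h)=\nu(\set E)$ whenever $\set E,\set E+h\subseteq\set F$. Lemma \ref{lem:lebesgue} completes the proof.
\end{proof}

In this setting some cells can have probability zero. For $A=(1\;\;2)$ and $f=\|\cdot\|_1$, the first component of the solution vanishes for all data \cite{ES20}.

\section{Conclusions and Further Research}

The conditional densities of a regularized Gaussian are determined by a symmetry: after division by $q$, the distribution is invariant under translations within a set of constant subdifferential. Piecewise linearity is needed only to show that finitely many such sets cover the domain and that each has positive probability.

The argument does not evaluate the probabilities of the cells. It also does not give the density on sets along which the subdifferential varies, as happens for isotropic total variation and group sparsity. There a curvature factor appears \cite{THPMBT16}, and one may ask whether a comparison of nearby fibers yields this factor as directly.

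\appendix
\section{Standard lemmas and proofs}\label{sec:appendix}

The first lemma is the uniqueness of Lebesgue measure, in local form.

\begin{lemma}\label{lem:lebesgue}
Let $\nu$ be a $\sigma$-finite Borel measure on a nonempty convex Borel set $\set F\subseteq\reals^n$. If $\nu(\set E+h)=\nu(\set E)$ whenever $\set E$ and $\set E+h$ are Borel subsets of $\set F$, then $\nu=\kappa\Leb$ on $\set F$ for some $\kappa\in[0,\infty)$.
\end{lemma}

\begin{proof}
Let $h$ range over the linear space parallel to the affine hull of $\set F$. For Borel sets $\set E,\set B\subseteq\set F$,
\[
  \nu(\set E)\Leb(\set B)
  =\int\nu\big(\set E\cap(\set B-h)\big)\,\mathrm dh
  =\int\nu\big((\set E+h)\cap\set B\big)\,\mathrm dh
  =\nu(\set B)\Leb(\set E).
\]
The middle equality is the hypothesis, and the outer two follow by integrating over $h$ first (Tonelli). A nonempty convex set has interior points in its affine hull, so $\Leb(\set F)>0$. By $\sigma$-finiteness we can therefore fix $\set B$ with $0<\Leb(\set B)<\infty$ and $\nu(\set B)<\infty$, and take $\kappa=\nu(\set B)/\Leb(\set B)$.
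\end{proof}

The second lemma is not used in any proof above. It checks that Definition \ref{def:partition} agrees with both descriptions of the partition in \cite[Definition 2.8]{EDA23}.

\begin{lemma}\label{lem:partition}
Under Assumption \ref{as:polyhedral}, the cells are exactly the classes of points of $\dom(f)$ with equal subdifferentials. They are also exactly the images under $(z,t)\mapsto z$ of the relative interiors of the nonempty faces of $\epi(f)$ that lie in the graph of $f$.
\end{lemma}

\begin{proof}
The proof of Theorem \ref{thm:main} shows that $\partial f$ is constant on each cell. Conversely, if $z\in\dom(f)$ and $\partial f(z)=\partial f(z+h)$, then $v^Th=f(z+h)-f(z)$ for all $v\in\partial f(z)$. Taking $v=a_i$ and $v=a_i+g_k$ shows that indices $i$ and $k$ that are active at $z$ are active at $z+h$. By symmetry, the two points lie in the same cell.

The epigraph is the polyhedron given by $a_i^Tz+\beta_i\le t$ for $i\in\set I$ and $g_k^Tz\le\gamma_k$ for $k\in\set K$. The relative interiors of the nonempty faces of a polyhedron are the classes of its points at which the same defining inequalities are tight, cf.\ \cite[Chapter 8]{Schrijver86}. A face lies in the graph of $f$ exactly when an inequality of the first kind is tight on it, and at a point $(z,f(z))$ the tight inequalities are those whose indices are active at $z$.
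\end{proof}

\end{document}
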